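# Iterated Sharpening in Language Models: A Reduction from PSPACE to Approximate Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2024) explain self-improvement as *sharpening*: a model is fine-tuned on those of its own samples that it finds most likely. The cost of one such round grows with the coverage coefficient of the base model, which can be exponential in the response length. What can many rounds achieve when every fine-tuning step makes errors?

We show that they can carry out any polynomial-space computation, provided each step fits its training distribution to inverse-polynomial Hellinger error. The errors may be adversarial. Our algorithm alternates best-of-two sharpening, scored by the current model's likelihood, with random polynomial-time edits of single samples. The edits are specially constructed, read the base model's weights, and use scratch responses of polynomial length. Polynomially many rounds then sharpen any circuit-computable base model, with no coverage or margin condition. This is a reduction to supervised learning, and we do not claim that the fine-tuning steps are efficient. In contrast, consider self-training that only *samples* from the trained models, even with a constant-depth hierarchy of trained judges. Whatever it guarantees at this accuracy is matched by a training-free search of polynomial cost.

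## 1 Introduction

Huang et al. (2024) argue that self-improvement is a computational phenomenon. A base model $\pi_{\rm base}$ can score a response cheaply, but finding its highest-scoring responses $\mathbf y^\star(x)=\arg\max_y\pi_{\rm base}(y\mid x)$ is NP-hard. Their algorithm SFT-Sharpening amortizes this search by fine-tuning on best-of-$N$ samples. It needs $N$ to scale with the coverage coefficient
$$C_{\rm cov}=\mathbb E_{x}\big[1/\pi_{\rm base}(\mathbf y^\star(x)\mid x)\big].$$
Their exploration-based alternative avoids coverage, but requires a margin condition and a structured model class.

In practice self-training is repeated, and one hopes that the gains compound. With exact fine-tuning they do: $T$ rounds of best-of-two yield best-of-$2^T$. This argument is fragile, since one error of order $1/C_{\rm cov}$ can delete the target response permanently. Supervised learning typically promises only inverse-polynomial error. We therefore ask:

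> *What can repeated self-training guarantee, if all we know about fine-tuning is that it approximately fits its training distribution?*

### 1.1 Our Perspective: Likelihood as Memory

A response holds polynomially many bits, but a model assigns a likelihood to each of exponentially many responses. We use these likelihoods as working memory.

Fine-tuning on edited samples *adds* likelihoods, because two responses that are edited into the same string pool their mass. Sharpening *compares* likelihoods. Together these operations implement a logic gate. Suppose a response holding a bit $b$ is edited at random into $(b,0)$ or $(b,1)$, and a response holding $c$ into $(0,c)$ or $(1,c)$. The true pair $(b,c)$ receives twice the mass of any other pair. If most of the model's mass lies on decoys of intermediate likelihood, best-of-two keeps the true pair and discards the rest.

One round thus evaluates exponentially many gates. The difficulty is that one fine-tuning step can also corrupt exponentially many of them. It can also place mass on a single wrong response, which sharpening then amplifies. Our construction corrects both kinds of error with the same two operations.

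### 1.2 Contributions

**Iterated sharpening is universal (Section 4).** For every polynomial-space function, we construct edits under which every sufficiently accurate run concentrates on the function's value (Theorem 4.1). The number of rounds and the inverse of the required accuracy are polynomial. In particular, given the base model's weights, sharpening reduces to polynomially many supervised learning problems, whatever $C_{\rm cov}$ is.

**Limits of self-training from samples (Section 3).** Suppose training data are produced from samples of the trained models, without their likelihoods. We allow arbitrary access to the base model, and trained judges arranged in a hierarchy of constant depth. Then a training-free search of polynomial cost achieves anything that all accurate runs achieve (Theorem 3.1).

For such schemes, the view of self-improvement as amortized inference-time search is therefore exact up to polynomial factors. Allowing one likelihood comparison per training example raises the guaranteed power from randomized polynomial time to PSPACE. With query access to the base model, the separation is unconditional (Theorem 4.2).

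### 1.3 Related Work

Foster, Mhammedi and Rohatgi (2025) show that coverage lower bounds runtime in a sampling-oracle model. Under a linearity assumption, they replace it by token-level coverage. Fu et al. (2026) iterate sharpening with the current model's likelihood as reward. Under confidence and margin assumptions, their final model concentrates on *its own* mode, which need not be the mode of the base model. Liu et al. (2026) and Le (2026) analyze repeated fine-tuning on verified samples, which needs successes to appear in the samples.

The closest precedent for Theorem 4.1 is the bootstrapping argument of Impagliazzo and Wigderson (1998) and Trevisan and Vadhan (2007). It uses self-reducibility to turn an approximate learner into an algorithm for #P or PSPACE. Iterated amplification has a similar structure (Christiano et al., 2018; Irving et al., 2018). These arguments query the learned function at chosen, correlated inputs. Our algorithm never queries a trained model at a chosen point: it sees one random sample, or the winner of a comparison between two.

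We borrow the arithmetization of Shamir (1992) and Shen (1992) and the random lines of Beaver and Feigenbaum (1990). Spielman (1996) used polynomial codes for fault-tolerant parallel computation. Arora, Rabani and Vazirani (1994) proved PSPACE-completeness for *noiseless* pairwise dynamics on distributions.

Theorem 3.1 uses pinning (Montanari, 2008; Raghavendra and Tan, 2012). Its closest precedent is Blanc and Valiant (2024), who relate a subsample of an adaptively corrupted dataset to a mixture of i.i.d. samples. We need such a statement across many rounds and adaptively chosen prompts. The search procedure itself is a standard particle approximation, similar to recursive self-aggregation (Venkatraman et al., 2025).

**Notation.** All spaces are finite and logarithms are natural. We write $D_{\sf H}^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. We use the standard bounds $D_{\sf H}^2\le D_{\sf KL}$ and $\|p-q\|_1\le2D_{\sf H}(p,q)$.

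## 2 An Algorithm for Iterated Sharpening

Prompts are drawn from $\mu\in\Delta(\mathcal X)$. The base model responds in $\mathcal Y$, and trained models may use a larger space $\mathcal W\supseteq\mathcal Y$. An *edit* is a Markov kernel $K(\cdot\mid x,y)$ on $\mathcal W$.

**Edit-and-Sharpen.** Fix edits $K_1,\dots,K_T$ in advance and set $\pi_0=\pi_{\rm base}$. Round $t$ has two steps, each on prompts $x\sim\mu$.

1. **Edit.** Draw $y\sim\pi_{t-1}(\cdot\mid x)$ and $y'\sim K_t(\cdot\mid x,y)$. Fine-tune on the pairs $(x,y')$ to obtain $\pi_t'$.
2. **Sharpen.** Draw two responses from $\pi_t'(\cdot\mid x)$ and keep the one that is more likely under $\pi_t'$, breaking ties arbitrarily. Fine-tune on the winners to obtain $\pi_t$.

The second step is SFT-Sharpening with $N=2$, applied to the current model. The edits have no access to any trained model.

## 3 A Computational Framework for Self-Training

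### 3.1 Accurate Runs

A *self-training scheme* is a sequence of steps. Each step has a *teacher*, a randomized procedure that uses the base model and earlier trained models to produce a training response for a prompt. Edit-and-Sharpen is a scheme with $2T$ steps.

**Definition 3.1 (Accurate run).** A *run* is a sequence of models, one for each step. Let $\pi$ be the model of some step. Let $P$ be the law of that step's teacher when it uses the earlier models of the same run. The *error* of the step is
$$\mathbb E_x\big[D_{\sf H}^2(\pi(\cdot\mid x),P(\cdot\mid x))\big],$$
averaged over the step's training prompts. The run is *$\varepsilon_{\rm fit}$-accurate* if every step has error at most $\varepsilon_{\rm fit}$.

This is the only property of fine-tuning that Huang et al. use to analyze SFT-Sharpening. Following them, we call $\pi$ *$(\epsilon,\delta)$-sharpened* if
$$\mathbb P_{x\sim\mu}\big[\pi(\mathbf y^\star(x)\mid x)\ge1-\delta\big]\ge1-\epsilon.$$

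### 3.2 Fundamental Limits

To accommodate trained judges, we arrange prompts in a forest of depth $D$ whose roots are the task prompts $\mathcal X$. A child of $x$ might ask for a grade of some response to $x$, and a grandchild might ask for a review of that grade.

**Definition 3.2 (Likelihood-free scheme).** A scheme with $T$ steps and models $\pi_1,\dots,\pi_T$ is *likelihood-free*, with budget $N\ge 1$ and depth $D$, if each step works as follows.

- A *proposer* draws $x\sim\mu$, takes at most $N$ samples from earlier trained models, and outputs a training prompt $u$.
- The teacher for $u$ takes at most $N$ samples from earlier trained models, each at $u$ or at a descendant of $u$.

Samples may be requested adaptively. Neither procedure sees likelihoods of the trained models. Both may use the base model in any way, including its likelihoods and weights.

Depth zero already covers repeated majority-vote training, filtering by a fixed reward, and refinement or aggregation of samples by the base model. The definition does not let a judge's teacher sample at an ancestor or sibling prompt.

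**Population search.** Given such a scheme, define a *pool* $(u,t)$ of $M$ responses for each prompt $u$ and step $t$. Its members are produced by running teacher $t$ on $u$ with independent coins. Each request for a sample of $\pi_s(\cdot\mid u')$ is answered with a uniform member of pool $(u',s)$. On a test prompt $x$, output a uniform member of pool $(x,T)$.

Pools are built on demand, and no training takes place. The pools at one prompt use $TM$ teacher calls and involve at most $TMN$ other prompts, all of them deeper. Hence the search makes at most $(D+1)TM(TMN)^D$ teacher calls.

**Theorem 3.1 (Simulation of likelihood-free schemes).** *Fix a likelihood-free scheme, a base model, and $\varepsilon_{\rm fit},\rho\in(0,1)$. Let $B=\log|\mathcal W|$, and for a large absolute constant $c$ take*
$$M\ge c\,\frac{(D+1)N^2B^2T^3}{\varepsilon_{\rm fit}^2\,\rho^2}.$$
*There is a random run, $\varepsilon_{\rm fit}$-accurate with probability at least $1-\rho$, such that population search on each $x$ has output law exactly $\mathbb E[\pi_T(\cdot\mid x)]$.*

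*Consequently, for any reward $r(x,y)\in[0,1]$, if every $\varepsilon_{\rm fit}$-accurate run ends with expected reward at least $V$, then population search has expected reward at least $V-\rho$.*

Conversely, any inference-time procedure can serve as the teacher of a one-step scheme, which loses at most $\sqrt{\varepsilon_{\rm fit}}$ in reward. The theorem limits what accuracy alone guarantees. A particular learner may do better through its inductive bias.

We call $\pi_{\rm base}$ *circuit-computable* if a given Boolean circuit $\theta$, its *weights*, outputs $\pi_{\rm base}(y\mid x)$ as a binary fraction. Prompts have a fixed length, and we write $n=|\theta|+|x|$.

**Corollary 3.1.** *Consider likelihood-free schemes of constant depth in which $T,N,B,1/\varepsilon_{\rm fit}$ and the teachers' running time are polynomial in $n$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no such scheme makes every accurate run $(0.1,0.1)$-sharpened for every circuit-computable base model.*

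In particular, edit steps alone do not suffice. Sharpening steps alone do not suffice either. If $\mathbf y^\star(x)$ has mass at most $\varepsilon_{\rm fit}/4$, the first step may delete it, and later steps need never restore it.

## 4 Analysis of Iterated Sharpening

### 4.1 Main Guarantee

**Theorem 4.1 (Universality).** *Let $G(\theta,x)$ be computable in polynomial space, with output length a fixed polynomial in $n=|\theta|+|x|$. There are a polynomial $Q$ and edits $K_t$ on responses of length $\mathrm{poly}(n)$, samplable in polynomial time given $(\theta,x,t)$, with the following property.*

*For all $\epsilon,\delta\in(0,1)$, there is $T\le Q(n)\log(2/\delta)$ such that, for*
$$\varepsilon_{\rm fit}=\frac{\epsilon\,\delta^2}{Q(n)\,T},$$
*every $\varepsilon_{\rm fit}$-accurate run of Edit-and-Sharpen, under any prompt distribution $\mu$, satisfies*
$$\mathbb P_{x\sim\mu}\big[\pi_T(G(\theta,x)\mid x)\ge1-\delta\big]\ge1-\epsilon.$$

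**Corollary 4.1 (Sharpening without coverage).** *For circuit-computable base models, there are polynomial-time edits under which every accurate run, with $T$ and $\varepsilon_{\rm fit}$ as above, ends in an $(\epsilon,\delta)$-sharpened model.*

*Suppose also that each step fits fresh examples by maximum likelihood over a finite class $\Pi$ that contains the law of that step's teacher. Then $\mathrm{poly}(n,1/\epsilon,1/\delta)\cdot\log(2|\Pi|/\rho)$ examples suffice, with probability at least $1-\rho$.*

Theorem 4.1 applies equally to any self-reward computable in polynomial space. This includes self-consistency, which sums the likelihood over all chains of thought with the same final answer.

**Remark 4.1 (Scope).** The edits read the weights, so Corollary 4.1 is consistent with the black-box lower bound of Huang et al. The computational difficulty moves entirely into the supervised steps. If those could always be carried out in polynomial time, with models of a fixed polynomial size, then $\mathsf{PSPACE}=\mathsf{BPP}$. Theorem 3.1 places no restriction on the learner's computation either, so the contrast between the two theorems comes from the feedback that the teachers receive.

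**Remark 4.2 (PSPACE is the exact limit).** Take a single prompt, polynomially many rounds, polynomial-time edits on responses of polynomial length, and lexicographic tie-breaking. After each step, round all probabilities down to polynomially many bits and give the leftover mass to a fixed response. This run is accurate, and a recursion of depth $O(T)$ computes its probabilities in polynomial space. Hence any response guaranteed to receive mass above $1/2$ is computable in polynomial space.

### 4.2 An Unconditional Separation

**Theorem 4.2.** *For each $v\ge3$ there is a family of base models, with one prompt, responses of length $\mathrm{poly}(v)$ and a unique mode, such that the following hold.*

1. *There are edits making at most one likelihood query to $\pi_{\rm base}$ each, for which every $1/\mathrm{poly}(v)$-accurate run of Edit-and-Sharpen puts mass at least $0.9$ on the mode after $\mathrm{poly}(v)$ rounds.*
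2. *Any algorithm making $q$ sampling or likelihood queries to a random member of the family finds its mode with probability at most $(3q+1)/2^v$.*

By Theorem 3.1, no constant-depth likelihood-free scheme with this query access and polynomial parameters has the guarantee in item 1. Item 2 also implies that accurate fine-tuning on this family consumes exponentially many queries in total. The separation concerns what a given accuracy guarantees, and does not bound the cost of attaining it.

## 5 Conclusion

Log-likelihood was introduced as a minimal, stylized self-reward. Once it is iterated and combined with edits, it supports error-tolerant computation of every polynomial-space function. Three questions remain open.

- *Natural edits.* Our edits are engineered. Do paraphrasing or partial regeneration give comparable error correction on natural tasks?
- *Constant error.* Can $\varepsilon_{\rm fit}$ be made independent of $n$?
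- *Co-trained judges.* Does Theorem 3.1 survive when a judge's teacher may also sample the generator?

## A Proofs from Section 3

We repeatedly use the fact that, for any random variable $X$ and event $E$,
$$D_{\sf KL}\big(\mathrm{Law}(X\mid E)\,\|\,\mathrm{Law}(X)\big)\le\log(1/\mathbb P(E)).\tag{1}$$
The randomness of $x\sim\mu$ and of base-model queries is counted among a procedure's coins.

**Construction of the run.** Build all pools, and let $\nu_a$ be the empirical distribution of pool $a=(u,t)$. Fix an integer $L$. For each $a$, draw $Z_{a,1},\dots,Z_{a,L}$ independently from $\nu_a$, and draw an independent uniform length $\ell_a\in\{0,\dots,L-1\}$. The first $\ell_a$ draws are the *pins* of $a$. Let $Z$ consist of all lengths and pins, and set
$$\pi_t(\cdot\mid u)=\pi_a:=\mathbb E[\nu_a\mid Z].$$
Then $\mathbb E[\pi_T(\cdot\mid x)]=\mathbb E[\nu_{(x,T)}]$, which is the output law of population search. It remains to prove accuracy.

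**Lemma A.1.** *Consider a procedure with independent coins and no access to $Z$ that takes at most $k$ adaptive samples. Let $Q_{\rm pool}$ be the law of its coins and samples, conditional on $Z$, when it samples from the pools. Let $Q_{\rm model}$ be their law when it samples from the models $\pi_a$. Then*
$$\mathbb E\,D_{\sf KL}(Q_{\rm pool}\|Q_{\rm model})\le k^2B/(2L).$$

**Proof.** Fix the coins and let $h$ be the first $j$ samples from the pools. Fix a value $h_0$ of $h$ after which the procedure samples again, say from pool $a$. Let $Z^-$ be $Z$ without the length and pins of $a$.

When $\ell_a=\ell$, the model $\pi_a$ is the law of $Z_{a,\ell+1}$ given $(Z^-,Z_{a,1:\ell})$. The next sample has law $\mathbb E[\nu_a\mid Z,h=h_0]$, which is the same conditional law given also $h=h_0$. Since $\ell_a$ is uniform and independent of everything else, the chain rule and (1) give
$$
\begin{aligned}
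&\mathbb E\big[D_{\sf KL}(\mathbb E[\nu_a\mid Z,h]\,\|\,\pi_a)\,\big|\,h=h_0\big]\\
&\qquad\le\frac1L D_{\sf KL}\big(\mathrm{Law}(Z^-,Z_{a,1:L}\mid h=h_0)\,\|\,\mathrm{Law}(Z^-,Z_{a,1:L})\big)
\le\frac1L\log\frac1{\mathbb P(h=h_0)}.
\end{aligned}
$$
The entropy of $h$ is at most $jB$, so averaging over $h_0$ gives at most $jB/L$. Summing over $j<k$ by the chain rule proves the lemma. ∎

Fix a step $t$. Conditional on $Z$, define four laws on pairs $(u,y)$.

| Law | Proposer samples from | Response $y$ comes from |
|---|---|---|
| $P_1$ | the models | $\pi_{(u,t)}$ |
| $P_2$ | the pools | $\nu_{(u,t)}$ |
| $P_3$ | the pools | a fresh teacher call on the pools |
| $P_4$ | the models | a teacher call on the models |

The error of step $t$ equals $D_{\sf H}^2(P_1,P_4)$.

**Lemma A.2.** $\mathbb E\,D_{\sf KL}(P_2\|P_3)\le\big(N+(D+1)TL\big)B/M$.

**Proof.** Fix the proposer's coins and all lengths. Let $h$ be the proposer's samples, which determine $u$. Let $Z^+$ be the pins at $u$ and its ancestors. The events $E=\{h=h_0,\ Z^+=z_0\}$ partition the probability space into at most $|\mathcal W|^{N+(D+1)TL}$ parts.

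Fix such an event, and hence $u$. Let $\mathcal G$ consist of the pools $(u,s)$ with $s<t$, together with all pools and pins at prompts other than $u$ and its ancestors. Teachers sample only at their own prompt and its descendants, so $\mathcal G$ is independent of the coins of pool $(u,t)$. Given $\mathcal G$, the members of that pool are therefore i.i.d. from the teacher's law $R$ on the pools, and $R$ is determined by $\mathcal G$.

By (1), conditioning further on $E$ puts their joint law within KL divergence $\log(1/\mathbb P(E\mid\mathcal G))$ of $R^{\otimes M}$. Divergence from a product measure is at least the sum of the marginal divergences. With convexity, this gives
$$D_{\sf KL}\big(\mathbb E[\nu_{(u,t)}\mid\mathcal G,E]\,\|\,R\big)\le\frac1M\log\frac1{\mathbb P(E\mid\mathcal G)}.$$

Given $(Z,h)$, the response has law $\mathbb E[\nu_{(u,t)}\mid Z,h]$ under $P_2$ and law $\mathbb E[R\mid Z,h]$ under $P_3$. On $E$, the pair $(Z,h)$ is determined by $\mathcal G$. By joint convexity of KL, the contribution of $E$ to the expected divergence between these two laws is at most
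$$\frac1M\mathbb E\Big[\mathbb P(E\mid\mathcal G)\log\frac1{\mathbb P(E\mid\mathcal G)}\Big]\le\frac1M\mathbb P(E)\log\frac1{\mathbb P(E)},$$
where the last step is Jensen's inequality. Summing over $E$ gives $1/M$ times the entropy of the partition, which is at most $(N+(D+1)TL)B/M$. The proposer behaves identically under $P_2$ and $P_3$, so data processing completes the proof. ∎

**Proof of Theorem 3.1.** Apply Lemma A.1 with $k=2N$ to the pairs $(P_2,P_1)$ and $(P_3,P_4)$. With Lemma A.2 and the triangle inequality for $D_{\sf H}$, we obtain
$$\mathbb E\,D_{\sf H}^2(P_1,P_4)\le\frac{12N^2B}{L}+\frac{3\big(N+(D+1)TL\big)B}{M}.$$
Let $\gamma=\varepsilon_{\rm fit}\rho/T$ and $L=\lceil24N^2B/\gamma\rceil$. For $M$ as in the theorem, the right side is at most $\gamma$. By Markov's inequality and a union bound over the steps, the run is accurate with probability at least $1-\rho$. The expected reward of population search is thus at least $(1-\rho)V\ge V-\rho$. ∎

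**Proof of Corollary 3.1.** Given a Boolean formula, define a base model on a single prompt. It outputs a uniform assignment followed by one bit. That bit is $1$ if the assignment is satisfying, and uniform otherwise. If the formula is satisfiable, every mode contains a satisfying assignment. By Theorem 3.1 with $\rho=0.1$, population search finds one in polynomial time with probability at least $0.7$. ∎

## B Proofs from Section 4

We fix a prompt and omit it from the notation until the end of Section B.4. Write $\mathsf S(p)$ for the law of the best-of-two winner under $p$. For any tie-breaking rule, $\mathsf S(p)(y)=\tilde w(y)p(y)$, where
$$2p\{y':p(y')<p(y)\}\le\tilde w(y)\le2p\{y':p(y')\le p(y)\}.\tag{2}$$

### B.1 Sharpening as a Threshold Test

**Lemma B.1.** *Let $\eta\le10^{-3}$. Let $q$ be a distribution consisting of a measure $\sigma$ of mass at most $2\eta$ on a set $\mathcal S$, with the remaining mass uniform on $1/\tau$ decoys outside $\mathcal S$. Suppose $\|p'-q\|_1\le\eta^2$ and $\|p-\mathsf S(p')\|_1\le\eta^2$. Then there is $w:\mathcal S\to[0,2]$ such that*
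$$w=2\text{ where }\sigma\ge1.1\tau,\qquad w=0\text{ where }\sigma\le0.9\tau,\qquad\big\|p|_{\mathcal S}-w\sigma\big\|_1\le120\eta^2.$$

**Proof.** Call $y$ *bad* if $|p'(y)-q(y)|>0.02\max\{q(y),\tau\}$, and *good* otherwise. The bad responses have $q$-mass at most $50\eta^2$. Each good decoy has $p'$-likelihood in $[0.97\tau,1.02\tau]$. Together, the good decoys have $p'$-mass at least $1-2\eta-51\eta^2\ge1-3\eta$.

Apply (2) to $p'$. A good $y\in\mathcal S$ with $\sigma(y)\ge1.1\tau$ has $p'(y)>1.07\tau$, so $\tilde w(y)\ge2-6\eta$. A good $y\in\mathcal S$ with $\sigma(y)\le0.9\tau$ has $p'(y)\le0.92\tau$, so $\tilde w(y)\le6\eta$.

Set $w=\tilde w$ wherever the lemma does not prescribe $w$. With norms taken over $\mathcal S$,
$$
\begin{aligned}
\|p-w\sigma\|_1&\le\eta^2+\|\tilde w(p'-\sigma)\|_1+\|(\tilde w-w)\sigma\|_1\\
&\le\eta^2+2\eta^2+(6\eta\cdot2\eta+2\cdot50\eta^2)\le120\eta^2.\qquad∎
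\end{aligned}
$$

### B.2 A Normal Form for Polynomial Space

Let $A$ be the set of bit strings of some fixed length. A *table* is a function $f:A\to\{0,1\}$.

A *stage* of depth $d$ assigns to each $z\in A$ a complete binary tree of depth $d$. Each internal node $j\in\{0,1\}^{<d}$ has a gate $g_{z,j}:\{0,1\}^2\to\{0,1\}$. Each leaf $j\in\{0,1\}^d$ has a permutation $\psi_{z,j}$ of $A$. The stage *takes $f$ to $f'$* if, for all $z,\omega\in A$, the tree of $z$ evaluates to $f'(z)$ when each leaf $j$ holds $f(\psi_{z,j}(\omega))$.

**Lemma B.2.** *For $G$ as in Theorem 4.1, there are $J\le\mathrm{poly}(n)$ stages and tables $f_0\equiv0,f_1,\dots,f_J$ such that:*

- *stage $i$ takes $f_{i-1}$ to $f_i$;*
- *the stages share a depth $1\le d=O(\log n)$ and a set $A$ with $\log|A|\le\mathrm{poly}(n)$;*
- *the gates and inverse permutations are computable in polynomial time from $(\theta,x)$;*
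- *at designated writing stages, the tables are constant and give the successive bits of $G(\theta,x)$.*

**Proof.** Deciding quantified 3-CNF formulas is PSPACE-complete (Stockmeyer and Meyer, 1973). So each output bit is the truth value of such a formula, computable in polynomial time. Pad the formulas to have $v$ variables and $m$ clauses each. Let $\Delta=\max\{3m,2v\}$, and let $\mathbb F$ be a field of size $2^k\ge\Delta+2$ with $k=O(\log n)$.

*Polynomials.* Arithmetize the clauses of one formula as a polynomial of total degree at most $3m$ on $\mathbb F^v$. For a variable $w_i$, let $P^0,P^1$ denote $P$ with $w_i$ set to $0,1$. Define
$$\forall_iP=P^0P^1,\qquad\exists_iP=P^0+P^1+P^0P^1,\qquad\mathsf L_iP=(1+w_i)P^0+w_iP^1.$$
For $i=v,\dots,1$, apply $\mathsf L_1,\dots,\mathsf L_v$ and then the $i$th quantifier. The operator $\mathsf L_i$ replaces each positive power of $w_i$ by $w_i$. It therefore preserves values at Boolean points and does not raise the degree. Hence every polynomial in the sequence has degree at most $\Delta$, and the last is the constant truth value.

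*Tables.* Identify $\mathbb F$ with $\mathbb F_2^k$ using a basis $e_1=1,e_2,\dots,e_k$. Put $A=\mathbb F^v\times\mathbb F$ and $f_P(w,c)=\langle c,P(w)\rangle$. Fix distinct nonzero $t_0,\dots,t_\Delta\in\mathbb F$. Interpolation gives constants $\alpha_l$ such that, for all $w$ and all $\omega=(\omega_1,\omega_2)\in A$,
$$P(w)=\sum_l\alpha_lP(w+t_l\omega_1).$$
Moreover, bit $h$ of $P(w+t_l\omega_1)$ equals
$$f_P(w+t_l\omega_1,\ \omega_2+e_h)+f_P(w+t_l\omega_1,\ \omega_2).$$
Each argument here is an invertible affine function of $\omega$. So each bit of $P(w)$ is a fixed XOR of polynomially many entries $f_P(\psi(\omega))$, where the maps $\psi$ are efficiently invertible permutations.

*Stages.* Let $P'$ follow $P$ in the sequence. For fixed $z=(w,c)$, the value $f_{P'}(z)$ is an explicit polynomial of degree at most two over $\mathbb F_2$ in the bits of $P^0(w)$ and $P^1(w)$. It is therefore an XOR of polynomially many products of at most two entries $f_P(\psi(\omega))$. This is a tree of depth $O(\log n)$, which we pad using gates that ignore inputs.

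Start each formula with a stage whose root gate at $z$ is a constant, namely the initial table's value at $z$, computed directly. End it with a writing stage that outputs the first bit of $P(0)$ at every $z$, where $P$ is the last polynomial. Concatenate these sequences over the output bits. ∎

### B.3 Executing One Stage

Set
$$\Lambda=46^{d+1},\qquad\beta=240(d+1)\Lambda\eta,\qquad\kappa_0=2\Lambda\beta.$$
Choose $\eta$ to be the largest number of the form $3\cdot2^{-i}$ with $J\kappa_0\le0.1$. Then $\eta\le10^{-3}$. Since $d=O(\log n)$, we also have $1/\eta\le\mathrm{poly}(n)$.

Between stages we use strings $(z;u,b)$. Here $z\in A$ is an address, $b$ is a bit, and the *tag* $u$ holds the output written so far.

A measure is *$\kappa$-clean* for $(f,u^\star)$ if it is supported on the strings $(z;u^\star,f(z))$ and gives each of them mass $(1\pm\kappa)\eta/|A|$. A distribution *$\kappa$-represents* $(f,u^\star)$ if its restriction to strings of this format is within $\ell_1$ distance $\beta\eta$ of a $\kappa$-clean measure.

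Thus $\kappa$ measures a uniformly small drift in the masses, and $\beta$ measures arbitrary corruption. The next lemma shows that the drift grows only additively, and that the corruption does not accumulate.

**Lemma B.3.** *Suppose a stage takes $f$ to $f'$, the current model $\kappa$-represents $(f,u^\star)$, and $\kappa+\kappa_0\le0.1$. There are $d+1$ rounds, with edits depending only on the stage, with the following property. If each step has $\ell_1$ error at most $\eta^2$, the resulting model $(\kappa+\kappa_0)$-represents $(f',u^\star)$. At a writing stage, the constant value of $f'$ is also appended to $u^\star$.*

**Proof.**

*The edits.* Each round has a format for its output strings and a threshold $\tau$. Every input not in the expected format is sent to a uniform one of $1/\tau$ decoys. Let $A_\ell=A\times A\times\{0,1\}^\ell$.

- **Copy.** The first edit begins by drawing $z\in A$ and $j\in\{0,1\}^d$ uniformly and mapping
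$$(a;u,b)\mapsto(z,\psi_{z,j}^{-1}(a),j;u,b).$$
- **Gate rounds,** for $\ell=d-1,\dots,0$. With $j\in\{0,1\}^\ell$ and a uniform bit $c$, map
$$(z,\omega,j0;u,b)\mapsto(z,\omega,j;u,b,c),\qquad(z,\omega,j1;u,b)\mapsto(z,\omega,j;u,c,b).$$
Use $\tau=\eta/(3|A_\ell|)$. The following edit begins by replacing the pair of bits with its image under $g_{z,j}$.
- **Vote round.** With probability $1/2$, map $(z,\omega;u,b)$ to $(z;u,b)$, or to $(z;ub,b)$ at a writing stage. Otherwise output a uniform decoy. Use $\tau=\eta/(3|A|)$.

Each $1/\tau$ is a power of two, so the edits need only fair coins.

*The ideal evolution.* Start from the clean measure and apply the edits, with exact thresholding in place of sharpening. That is, double the masses above $\tau$ and delete the rest. After the copy, each leaf address has mass $(1\pm\kappa)\eta/|A_d|$ on its correct tag and bit.

In gate round $\ell$, let $\lambda=\eta/|A_{\ell+1}|=3\tau/2$. At each address, the correct pair receives half the mass of both children, which totals $(1\pm\kappa)\lambda$. Any other pair receives at most $0.55\lambda$. Thresholding leaves mass $(1\pm\kappa)\eta/|A_\ell|$ on the correct pair alone.

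By induction, every root $(z,\omega)$ holds $f'(z)$. The vote edit then gives the correct string at each $z$ mass $(1\pm\kappa)\lambda$, where again $\lambda=3\tau/2$. Thresholding produces a $\kappa$-clean measure.

*Error growth in one round.* Let $\bar\sigma,\bar w$ be the ideal edited measure and threshold weights. Let $\sigma,w$ be the actual ones from Lemma B.1. We claim that, pointwise,
$$|w\sigma-\bar w\bar\sigma|\le46|\sigma-\bar\sigma|.\tag{3}$$
Every value of $\bar\sigma$ lies in $[0,0.55\lambda]\cup[0.9\lambda,1.1\lambda]$. If $|\sigma-\bar\sigma|\le0.05\lambda$, then correspondingly $\sigma\le0.9\tau$ or $\sigma\ge1.1\tau$. So $w=\bar w$, and (3) holds. Otherwise, the left side of (3) is at most $2|\sigma-\bar\sigma|+2.2\lambda\le46|\sigma-\bar\sigma|$.

*Error within a block.* After the copy, let *block $z$* consist of the strings whose address begins with $z$. No later edit in the stage moves mass between blocks. Measure mass within a block in units of $\eta/|A|$.

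The copy chooses $z$ independently of its input. Hence **every** block starts within distance $\beta$ of the ideal evolution, wherever the old corruption was located.

Let $\xi_z$ be the $\ell_1$ norm on block $z$ of the residual $p|_{\mathcal S}-w\sigma$ from Lemma B.1, summed over the rounds of the stage. Then
$$\frac1{|A|}\sum_z\xi_z\le120(d+1)\eta=\frac{\beta}{2\Lambda}.\tag{4}$$
Markov kernels do not increase $\ell_1$ distance. By (3), block $z$ therefore stays within $\Lambda(\beta+\xi_z)$ of the ideal evolution throughout the stage.

In particular, the total mass on correctly formatted strings stays below $(1.1+2\Lambda\beta)\eta\le2\eta$. Applying these bounds to the rounds completed so far shows, by induction, that Lemma B.1 applies in every round.

*Correction at the vote.* There are two cases.

- If $\xi_z\le\beta$, block $z$ is within $\kappa_0$ of ideal before the vote edit. After it, the correct string has mass $(1\pm(\kappa+\kappa_0))/2$ and every other string has mass at most $\kappa_0/2$. In these units $\tau=1/3$. So $w\sigma$ is $(\kappa+\kappa_0)$-clean on the block, and the actual block is within $\xi_z$ of it.
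- If $\xi_z>\beta$, block $z$ ends within $\Lambda(\beta+\xi_z)\le2\Lambda\xi_z$ of the ideal block, which is $\kappa$-clean.

In both cases the block is within $2\Lambda\xi_z$ of a $(\kappa+\kappa_0)$-clean block. By (4), the total distance is at most $\beta\eta$. ∎

### B.4 Proofs of Theorem 4.1 and Corollary 4.1

**Proof of Theorem 4.1.** Let $e=\eta^2\delta$ and $y^\star=G(\theta,x)$. Suppose first that every step has $\ell_1$ error at most $e$ at the prompt $x$.

*Initialization and computation.* The first edit outputs $(z;\varnothing,0)$, for uniform $z$, with probability $\eta/2$. Otherwise it outputs a uniform one of $3|A|/\eta$ decoys. By Lemma B.1 and $120\eta\le\beta$, the resulting model $0$-represents $(f_0,\varnothing)$. After $J$ applications of Lemma B.3, the model $0.1$-represents $(f_J,y^\star)$.

*Amplification.* Run $I=\lceil10\log(1/(\eta\delta))\rceil$ further rounds. The first of their edits maps $(z;u,b)$ to $u$, and everything else to a uniform one of $12/\eta$ decoys. The remaining edits are the identity.

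After that first edit, $y^\star$ has mass at least $0.8\eta$ and every other response has mass at most $0.1\eta$. Let $g$ be the mass of $y^\star$, and let the *gap* be $g$ minus the largest other mass.

While the gap is positive, $\mathsf S$ multiplies $g$ by $2-g$. By (2), it multiplies every other mass by at most $2(1-g)$. So $\mathsf S$ does not decrease the gap. Each fine-tuning error decreases the gap by at most $e$, and $2Ie\le\eta/2$. Hence the gap and $g$ both stay at least $\eta/5$.

From one sharpening step to the next, and from the last one to the final model, the mass of $y^\star$ satisfies $g_{\rm new}\ge g(2-g)-2e$. This gives
$$g_{\rm new}\ge\tfrac54g\quad\text{if }g\le\tfrac12,\qquad\qquad 1-g_{\rm new}\le\tfrac12(1-g)+2e\quad\text{if }g\ge\tfrac12.$$
So $g$ reaches $1/2$ within $\lceil\log_{5/4}(2.5/\eta)\rceil$ rounds. After $\lceil\log_2(1/\delta)\rceil$ more, and from then on, $1-g\le\delta/2+4e\le\delta$. These counts sum to at most $I$.

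*Averaging over prompts.* The total number of rounds is $T=1+J(d+1)+I$. Suppose $\varepsilon_{\rm fit}\le\epsilon e^2/(8T)$. By Markov's inequality, a given step has $D_{\sf H}^2>e^2/4$ on a set of prompts of measure at most $\epsilon/(2T)$. So with probability at least $1-\epsilon$ over $x$, all $2T$ steps have $\ell_1$ error at most $e$. Since $1/\eta\le\mathrm{poly}(n)$, a sufficiently large polynomial $Q$ gives the stated parameters. ∎

**Proof of Corollary 4.1.** Let $G(\theta,x)$ be the lexicographically first element of $\mathbf y^\star(x)$. Enumeration computes it in polynomial space, so Theorem 4.1 applies.

For the second claim we use the standard maximum likelihood bound, as stated in the appendix of Huang et al. (2024). If a finite class $\Pi$ contains the conditional law of $m$ i.i.d. examples, then with probability at least $1-\rho'$ the estimator has error at most $2\log(|\Pi|/\rho')/m$. Apply this at each step, conditionally on the past, with $\rho'=\rho/(2T)$. ∎

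### B.5 Proof of Theorem 4.2

Let $|\mathbb F|=2^v$. Let $P$ be a uniformly random polynomial on $\mathbb F^v$ of degree at most two in each variable, and set
$$y^\star=\sum_{w\in\{0,1\}^v}P(w)\in\mathbb F.$$
Define $A$ and $f_P$ as in Lemma B.2. The response space is the disjoint union of $A\times\{0,1\}$ and $\mathbb F$. The base model gives mass $1/(|A|+2)$ to each $(z,f_P(z))$ and mass $2/(|A|+2)$ to $y^\star$.

*Item 1.* Use the construction of Lemma B.2 with the operator $P\mapsto P^0+P^1$, applied to each variable in turn. Degrees are at most $2v$, and $2^v\ge2v+2$. Repeat the sequence $v$ times, writing a different bit of $y^\star$ each time. The edits depend on $P$ only through the constant gates $f_P(z)$, each of which takes one likelihood query. Sections B.3 and B.4 now apply unchanged.

*Item 2.* We use an argument of Juma et al. (2009). For any set $W\subset\mathbb F^v$ with $|W|<2^v$, a dimension count gives a nonzero multilinear polynomial vanishing on $W$. It is nonzero at some Boolean point. Multiply it by the multilinear indicator of that point and rescale. The result has degree at most two in each variable, vanishes on $W$, and sums to $1$ over the cube. Adding its multiples to $P$ shows that $y^\star$ is uniform given $P|_W$.

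We may assume $q<2^v$. Consider a modified oracle that samples $(z,f_P(z))$ for uniform $z$, reports the true likelihoods on $A\times\{0,1\}$, and reports likelihood zero on $\mathbb F$. Each answer depends on $P$ at no more than one point. So $y^\star$ remains uniform given the whole transcript, and the algorithm queries or outputs it with probability at most $(q+1)/2^v$.

The true and modified oracles can be coupled to agree until $y^\star$ is queried or sampled. It is sampled with probability at most $2q/|A|\le2q/2^v$. Adding the two bounds gives $(3q+1)/2^v$. ∎
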